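\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{asmn}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ev}[1]{\mathcal{E}_{\mathrm{#1}}}
\newcommand{\ns}{n^{\star}}

\title{The Backbone Method with Few Samples:\\ An Exact Trade-off Between Sample Size and Number of Subproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples the backbone method for sparse regression needs as a function of the number $M$ of subproblems it solves. For $p$ independent Gaussian features, $k$ relevant features with coefficients of magnitude at least one, and noise variance $\sigma^2$, the threshold in the ultra-high dimensional regime is
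\[
\ns(M)=\max\left\{\frac{2k\log p}{\log(1+k/\sigma^2)},\ \max_{1\le \ell\le k}\frac{2(\ell\log p-\log M)}{\log\frac{k+\sigma^2}{k-\ell+\sigma^2}}\right\}.
\]
Above it, $M$ randomized subproblems of size $k$ yield a backbone set equal to the true support. Below it, for coefficients $\pm1$, every procedure in a broad class misses all relevant features. The class allows arbitrary adaptive screening rules, arbitrary subproblem solvers, and many rounds. The curve $\ns(M)$ joins the threshold of marginal screening to the information-theoretic limit. For growing $k$ and $n=2r(k+\sigma^2)\log p$ between these two, the required number of subproblems is $p^{(k+\sigma^2)(1-r+r\log r+o(1))}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In \emph{ultra-high dimensional} regression, only a tiny fraction of the $p$ features can be handed to an exact solver. The \emph{backbone method} of \citet{BD22} therefore solves $M$ small subproblems first, uses their solutions to form a backbone set $\cB$, and fits the final model on $\cB$ alone. It can succeed only if $\cB$ contains the set $\cS$ of the $k$ relevant features.

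Theorem 1 of \citet{BD22} gives conditions under which this happens. The design is Gaussian and the nonzero coefficients are $\pm1$. The algorithm keeps $\Theta(n^{1-\phi})$ features by marginal screening, for some $\phi<1$, and solves subproblems on random subsets of them. The conclusion is that $\PP(\cS\subseteq\cB)\to1$ for large enough $M$, provided that $\log p=O(n^\xi)$ for some $\xi<1$. Thus the sample size $n$ must be of larger order than $\log p$. Moreover, the screening step is analyzed through a result of \citet{FL08} that assumes a response of bounded variance, which here means bounded $k$. The theorem gives no converse, and it does not say whether additional subproblems can make up for missing samples.

In this paper, we show that they can, and we find \emph{the exact rate of exchange}. We change the way subproblems are constructed and combined, and prove that $(1+o(1))\ns(M)$ samples then give $\cB=\cS$. We also prove that no other choice of screening rules and solvers does better with the same number of subproblems.

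\subsection{Advances in Sparse Regression}

We review the results for Gaussian designs that are closest to ours.

\paragraph{Polynomial-Time Methods.}
At high signal-to-noise ratio, the lasso \citep{Wai09} and orthogonal matching pursuit \citep{FR12} recover the support from about $2k\log p$ samples. Marginal screening succeeds with $O((k+\sigma^2)\log p)$ samples when the coefficients are $\pm1$ \citep{FRG09}. \citet{NT20} attain the order $k\log(p/k)+\sigma^2\log p$, and \citet{Tak24} computes the constant in front of $k\log(p/k)$ for message passing. For coefficients $\pm1$ and $k=p^{o(1)}$ growing, none of these guarantees goes below $(2-o(1))(k+\sigma^2)\log p$ samples.

\paragraph{Exhaustive Search.}
The information-theoretic limit is $2k\log(p/k)/\log(1+k/\sigma^2)$. See \citet{JKR11} for fixed $k$, and \citet{RXZ19} for approximate recovery of binary vectors with growing $k$. The decoders in these works search through all supports.

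\paragraph{The Intermediate Regime.}
Recovery between the two thresholds is believed to be hard. The evidence includes the overlap gap property \citep{GZ22}, lower bounds for local Markov chains \citep{CSZ24}, and low-degree lower bounds for detection \citep{BEH22}. These results locate the onset of hardness, but they do not come with algorithms of matching cost inside the hard regime. On the algorithmic side, \citet{PSZ22} use nearest neighbor search to reduce the exponent of exhaustive search from $k$ to nearly $k/2$ for noiseless instances. Trade-offs between signal strength and running time are known for sparse principal component analysis \citep{DKWB24}. To our knowledge, no trade-off with an exact exponent was known for sparse regression, for any class of algorithms.

\subsection{Subproblem Ensembles and Planted Problems}

Random feature subsets are also the basis of the screening methods of \citet{TF21} and \citet{LZ26}. Each of our subproblems is a run of randomized forward selection \citep{MBK15,MZ20}. Following many greedy paths and keeping the best is the idea of multipath matching pursuit \citep{KWS14}, and repeating a random choice of columns until it is favorable goes back to \citet{Pra62}. Our contribution on this side is the step-dependent sampling schedule and its sharp analysis, which uses the decoupling argument of \citet{TG07} and an eigenvalue inequality from \citet{DK11}.

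Our converse follows \citet{Ros08} in showing that a restricted computation is insensitive to the planted object. Its key step, passing to a minimal witness, is inspired by \citet{PP24}. Lemma \ref{lem:sweep} is a form of the statistically equivalent blocks of \citet{Fra51}.

\subsection{Outline \& Contributions}

We prove the following.
\begin{itemize}
\item[-] For every budget $M$, a backbone algorithm with $M$ subproblems recovers $\cS$ exactly from $(1+\eta)\ns(M)$ samples. The sparsity may grow, and the coefficients may have any unknown magnitudes of at least one.
\item[-] With $(1-\eta)\ns(M)$ samples and coefficients $\pm1$, every procedure in the class of Definition \ref{def:class} returns a backbone set disjoint from $\cS$. This lower bound uses no complexity assumption.
\item[-] For growing $k=p^{o(1)}$, coefficients $\pm1$, $\sigma^2=o(k)$, and $n=2rk\log p$, the support can be found in time $p^{ck}$ with an explicit $c<1/2$, for every $r\in(0,1)$. The exponent $c$ tends to zero as $r\to1$.
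\end{itemize}
Section \ref{sec:backbone} defines the class of procedures and our algorithm. Section \ref{sec:theory} states the results, and Section \ref{sec:concl} lists open questions. All proofs are in the appendices.

\section{Backbone Procedures}\label{sec:backbone}

The data are a design matrix $\bm X\in\mathbb R^{n\times p}$ with columns $\bm X_j$ and a response $\bm y\in\mathbb R^n$. We write $[p]=\{1,\dots,p\}$, and $\bm X_T$ for the submatrix with columns in $T$. Logarithms are natural.

\subsection{A Generic Class of Procedures}

To allow random sampling of features, we give each feature $j$ an independent tag $\xi_j$, uniform on $[0,1]$. The digits of a tag supply as many independent random variables as needed. We call $z_j=(\bm X_j,\xi_j)$ the \emph{record} of feature $j$.

A \emph{screening query} is specified by a real-valued score function $h$ on records. It scans all features that the caller does not yet hold and returns the record with the largest score. Ties go to the larger tag.

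\begin{defn}\label{def:class}
An \emph{$(H,M,m)$-backbone procedure} starts from $\cB=\emptyset$ and runs $H$ rounds. In each round:
\begin{enumerate}
\item Each subproblem $v\in[M]$ initially holds the records of $\cB$. It makes $m$ screening queries in turn and then reports a real value.
\item The subproblem with the largest value wins, with ties going to the smaller $v$. The $m$ features it received are added to $\cB$.
\end{enumerate}
The \emph{history} consists of the indices of the earlier winners and the sequences of records they received. The scores and the value of subproblem $v$ may depend, in any Borel way, on $\bm y$, on $v$, on the history, on the records that $v$ has received in the current round, and on an independent random seed.
\end{defn}

\subsection{The \texttt{construct\_subproblems} Function: Randomized Forward Regression}

For $0\le\ell\le k$, set
\begin{equation}\label{eq:J}
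J_\ell=\frac12\log\frac{k+\sigma^2}{k-\ell+\sigma^2},\qquad
I_\ell=J_\ell-J_{\ell-1}=\frac12\log\Big(1+\frac1{k-\ell+\sigma^2}\Big)\quad(\ell\ge1).
\end{equation}
For coefficients $\pm1$, $J_\ell$ is the information per sample that $\ell$ relevant features carry about the response. In this notation, the threshold is
\begin{equation}\label{eq:nstar}
\ns=\ns(M)=\max\left\{\frac{k\log p}{J_k},\ \max_{1\le\ell\le k}\frac{\ell\log p-\log M}{J_\ell}\right\}.
\end{equation}
We use the sampling rates
\begin{equation}\label{eq:rates}
\alpha_\ell=\begin{cases}q_\ell&\text{if }q_\ell\le 1/k,\\ 1&\text{otherwise,}\end{cases}
\qquad\text{where }q_\ell=\frac{e^{\ns I_\ell}\log p}{p}.
\end{equation}
Let $R(T)=\min_{\bm w}\|\bm y-\bm X_T\bm w\|^2$ be the residual sum of squares of a feature set $T$.

\begin{algorithm}[ht]
\caption{Backbone construction by randomized forward regression}\label{alg:main}
\begin{algorithmic}
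\REQUIRE Data $(\bm X,\bm y)$, sparsity $k$, budget $M$, rates $\alpha_1,\dots,\alpha_k$.
\ENSURE Backbone set $\cB$.
\FOR{$v\in[M]$}
\STATE $T_v\leftarrow\emptyset$
\FOR{$\ell=1,\dots,k$}
\STATE Draw $C_{v,\ell}\subseteq[p]$ by keeping each feature independently with probability $\alpha_\ell$.
\STATE Add to $T_v$ the $j\in C_{v,\ell}\setminus T_v$ that minimizes $R(T_v\cup\{j\})$. If $C_{v,\ell}\subseteq T_v$, use $[p]\setminus T_v$ instead.
\ENDFOR
\ENDFOR
\RETURN the set $T_v$ with the smallest $R(T_v)$.
\end{algorithmic}
\end{algorithm}

The schedule has a simple interpretation. Once $\ell-1$ relevant features are in the model, the next one stands out among about $e^{nI_\ell}$ irrelevant features, so step $\ell$ samples roughly that many. Since $I_\ell$ increases with $\ell$, only the early steps need luck, and the $M$ repetitions supply it.

\subsection{Discussion: Complexity and Scope}\label{sec:scope}

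\paragraph{Complexity.}
Algorithm \ref{alg:main} is a $(1,M,k)$-backbone procedure. With incremental orthogonalization it takes $O(Mnpk)$ operations, and its subproblems can run in parallel. The noise level enters only through the rates. For $M=1$, all rates equal one.

\paragraph{Scope.}
Definition \ref{def:class} places no limit on the computation inside a subproblem. Marginal screening, its iterated versions, forward regression, and matching pursuit are all covered with $M=1$. So is any method that begins by screening down to $m$ features, whatever it does next. For general $M$, the class covers subproblems sampled uniformly, either from all features or from those whose marginal utility exceeds a given level.

Taking the union of the subproblems' solutions is also covered, as long as the union has at most $H$ features. In each round, let a subproblem report $1$ if its solution has a feature outside $\cB$, and $0$ otherwise. It can repeat its first-round computation by comparing each answer with the records it already holds. After $H$ rounds, $\cB$ contains the union.

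The definition does not provide for counting votes over all $M$ subproblems, or for matching pairs of subproblems against each other.

\section{The Sample--Subproblem Trade-off}\label{sec:theory}

\subsection{Theoretical Guarantee}

\paragraph{Model and Assumptions.}
The following model contains that of \citet{BD22}, in which all nonzero coefficients are $\pm1$.

\begin{asmn}\label{asmn:model}
The entries of $\bm X$ are iid $\mathcal N(0,1)$. The vector $\bm\beta\in\mathbb R^p$ is fixed, its support $\cS$ has size $k\ge1$, and $|\beta_j|\ge1$ for $j\in\cS$. The response is $\bm y=\bm X\bm\beta+\bm\varepsilon$, where $\bm\varepsilon\sim\mathcal N(0,\sigma^2\bm I_n)$ is independent of $\bm X$ and $\sigma>0$.
\end{asmn}

Limits are taken as $p\to\infty$, and all other parameters may depend on $p$. Put $\lambda=\ns J_1$.

\begin{asmn}\label{asmn:growth}
We have $1\le M\le p^k$, \ $\log(1+k/\sigma^2)=o(\log p)$, and $\log(k\log p)=o(\lambda)$.
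\end{asmn}

We check in Appendix \ref{app:prelim} that
\begin{equation}\label{eq:lambda}
\frac{\log p}{1+\log(1+k/\sigma^2)}\le\lambda\le\log p .
\end{equation}
Hence Assumption \ref{asmn:growth} holds for all $M\le p^k$ if $k=p^{o(1)}$ and the signal-to-noise ratio $k/\sigma^2$ is bounded. It also holds for all such $M$ if $\sigma$ is fixed and $\log k=o(\sqrt{\log p})$.

\paragraph{Main Result.}
The first part of the theorem is a guarantee for Algorithm \ref{alg:main}. The second is a matching converse for the whole class.

\begin{theo}\label{theo:main}
Let Assumptions \ref{asmn:model} and \ref{asmn:growth} hold, and fix $\eta\in(0,1)$.
\begin{itemize}
\item[(a)] If $n\ge(1+\eta)\ns(M)$, then Algorithm \ref{alg:main} with the rates \eqref{eq:rates} satisfies $\PP(\cB=\cS)\to1$, uniformly in $\bm\beta$.
\item[(b)] If $n\le(1-\eta)\ns(M)$ and $\log(Hm)=o(\lambda)$, then $\PP(\cB\cap\cS=\emptyset)\to1$, uniformly over all $(H,M,m)$-backbone procedures and all $k$-sparse $\bm\beta\in\{-1,0,1\}^p$.
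\end{itemize}
\end{theo}

Appendix \ref{app:main} contains the proof. For bounded $k$ and fixed $\sigma$ we have $\ns=\Theta(\log p)$. The hypothesis $\log p=O(n^\xi)$ of \citet{BD22} then implies the hypothesis of (a), already for $M=1$, and the conclusion $\cS\subseteq\cB$ is strengthened to equality. Part (b) shows why their algorithm had to be changed to obtain the trade-off. In this regime its initial screening step is a procedure with $M=1$, so it loses every relevant feature when $n\le(1-\eta)\ns(1)$, however many subproblems follow.

The endpoints $\ns(1)=(\log p)/J_1$ and $\ns(p^k)=(k\log p)/J_k$ are the familiar thresholds of marginal screening and exhaustive search. The new content is the curve between them. Table \ref{tab:example} evaluates it for the sparsity and signal-to-noise ratio used in the regression experiments of \citet{BD22}. There, $p^7$ subproblems reach the information-theoretic limit, whereas exhaustive search examines $\Theta(p^{50})$ supports.

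\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
$M$&$1$&$p$&$p^2$&$p^4$&$p^7$ or more\\
\midrule
$\ns(M)/\log p$&149.0&126.2&116.7&103.8&91.0\\
\bottomrule
\end{tabular}
\caption{The asymptotic threshold \eqref{eq:nstar} for $k=50$ and $\sigma^2=25$.}\label{tab:example}
\end{table}

\subsection{Consequences: Number of Subproblems and Running Time}

For growing $k$, the threshold can be inverted in closed form. Let $\psi(r)=1-r+r\log r$.

\begin{cor}\label{cor:exponent}
Let Assumption \ref{asmn:model} hold with $k\to\infty$, $k=p^{o(1)}$, $\log(1+k/\sigma^2)=o(\log p)$, and $\sigma^2/k\to s\in[0,\infty)$. Put $r_0=1/((1+s)\log(1+1/s))$, with $r_0=0$ if $s=0$. Suppose that
\[
\frac{n}{2(k+\sigma^2)\log p}\to r\in(r_0,1),
\]
and fix a sufficiently small $\zeta>0$.
\begin{itemize}
\item[(a)] With $M=\lceil p^{(k+\sigma^2)(\psi(r)+\zeta)}\rceil$, Algorithm \ref{alg:main} satisfies $\PP(\cB=\cS)\to1$.
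\item[(b)] If $M\le p^{(k+\sigma^2)(\psi(r)-\zeta)}$, $Hm=p^{o(1)}$, and $\bm\beta\in\{-1,0,1\}^p$, then every $(H,M,m)$-backbone procedure satisfies $\PP(\cB\cap\cS=\emptyset)\to1$.
\end{itemize}
\end{cor}

For $s=0$, part (a) gives running time $p^{(\psi(r)+o(1))k}$. When $r<1/2$, a further gain is possible outside the class. We stop each subproblem halfway and match the halves by nearest neighbor search, as \citet{PSZ22} do for exhaustive lists.

\begin{prop}\label{prop:mitm}
In the setting of Corollary \ref{cor:exponent}, let $s=0$, $r<1/2$, and $\bm\beta\in\{-1,0,1\}^p$. For every $\zeta>0$, a randomized algorithm recovers $\cS$ with probability tending to one in $p^{(1/2-r\log2+\zeta)k}$ arithmetic operations.
\end{prop}

The line $1/2-r\log2$ is tangent to the strictly convex function $\psi$ at $r=1/2$. The two algorithms together therefore have an exponent below $1/2$ for every $r\in(0,1)$. Proposition \ref{prop:mitm} also shows that Theorem \ref{theo:main}(b) cannot be extended, over its whole range, to a lower bound on the running time of arbitrary algorithms. Both results are proved in Appendix \ref{app:cons}.

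\section{Concluding Remarks}\label{sec:concl}

We found the sample size at which backbone procedures with $M$ subproblems begin to succeed, for every budget from a single subproblem to exhaustive search. One round of randomized forward regression attains it. Within the range of Theorem \ref{theo:main}, more rounds, larger subproblems, and stronger solvers do not change the leading constant.

Our analysis needs independent features and $k=p^{o(1)}$. We do not determine the trade-off for correlated designs, for polynomial sparsity, or for subproblems of size $p^{c}$ with fixed $c>0$. It is also open whether any algorithm improves on the exponent $\psi(r)$ for $r$ close to one.

\appendix

\section{Proof of Theorem \ref{theo:main}}\label{app:main}

We first collect notation and two lemmas. We then prove each part by listing the events on which it can fail and bounding them one at a time.

\subsection{Notation \& Auxiliary Results}\label{app:prelim}

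\paragraph{Elementary Bounds.}
Write $L=\log p$. We may assume that $\eta\le1/2$ and that $p$ is large. Since $I_\ell$ is increasing, so is $J_\ell/\ell$. In particular,
\begin{equation}\label{eq:convex}
\ns J_u\ge u\lambda\qquad\text{and}\qquad \ns I_u\ge\lambda\qquad(1\le u\le k).
\end{equation}
It also follows that $\ns\le\max_\ell \ell L/J_\ell=L/J_1$, which is the upper bound in \eqref{eq:lambda}. For the lower bound, put $x=k/\sigma^2$. Since $J_1\ge1/(2(k+\sigma^2))$,
\[
\lambda\ge\frac{kLJ_1}{J_k}\ge\frac{xL}{(1+x)\log(1+x)}\ge\frac{L}{1+\log(1+x)}.
\]
By Assumption \ref{asmn:growth}, we have $k=p^{o(1)}$ and $k/\ns\le J_k/L\to0$. Moreover, $(kL)^Ce^{-c\lambda}\to0$ for all constants $c,C>0$.

\paragraph{A Gaussian Identity.}
Let $G,G'\in\mathbb R^N$ be such that the pairs $(G_i,G_i')$ are iid, jointly Gaussian and standard, with correlation $e^{-I}$. Put $\rho^2=1-e^{-2I}$. The determinant formula for Gaussian quadratic forms gives
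\begin{equation}\label{eq:mgf}
\EE\exp\big(a\|G\|^2+b\|G'\|^2\big)=(1-2a-2b+4ab\rho^2)^{-N/2}
\end{equation}
whenever $ab<0$ and the expression in parentheses is positive.

\paragraph{Gains.}
For disjoint feature sets $U$ and $W$, define
\[
g(W\mid U)=\frac12\log\frac{R(U)}{R(U\cup W)},
\]
and write $g(j\mid U)$ when $W=\{j\}$. For $U\subseteq\cS$, put $V(U)=\sigma^2+\sum_{j\in\cS\setminus U}\beta_j^2$.

\begin{lem}\label{lem:gain}
Let $n>k$, $\delta\in(0,1)$, and $U\subseteq\cS$. Let $W$ be a set of $d\ge1$ features outside $U$, with $|U|+d\le k$.
\begin{itemize}
\item[(i)] If $W\subseteq\cS$ and $I=\frac12\log\big(V(U)/V(U\cup W)\big)$, then
\[
\PP\big(g(W\mid U)\le(1-\delta)I\big)\le e^{-\delta^2(n-k)I/8}.
\]
\item[(ii)] If $W\cap\cS=\emptyset$, then for all $t\ge0$,
\[
\PP\big(g(W\mid U)\ge t\ \big|\ \bm X_\cS,\bm\varepsilon\big)\le\delta^{-d}e^{-(1-\delta)(n-k)t}.
\]
\end{itemize}
\end{lem}

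\begin{proof}
(i) Condition on $\bm X_U$. Let $\Pi$ project onto the orthogonal complement of its columns, a space of dimension $N=n-|U|$. In an orthonormal basis of this space,
\[
\Pi\bm y=\sqrt{V(U)}\,G,\qquad \Pi(\bm y-\bm X_W\bm\beta_W)=\sqrt{V(U\cup W)}\,G',
\]
with $G,G'$ as in \eqref{eq:mgf}. We have $R(U)=V(U)\|G\|^2$ and $R(U\cup W)\le V(U\cup W)\|G'\|^2$. The event in (i) therefore implies
\[
F:=e^{-\delta I}\|G'\|^2-e^{\delta I}\|G\|^2\ge0.
\]
Put $w=\sinh(\delta I)$ and $\theta=w/(2\rho^2)$. By \eqref{eq:mgf},
\[
\PP(F\ge0)\le\EE e^{\theta F}=(1+4\theta w-4\theta^2\rho^2)^{-N/2}=(1+w^2/\rho^2)^{-N/2}.
\]
It remains to show that $\log(1+w^2/\rho^2)\ge\delta^2I/4$. If $\delta^2I\le2$, this follows from $w^2/\rho^2\ge(\delta I)^2/(2I)$ and $\log(1+x)\ge x/2$ on $[0,1]$. Otherwise $\delta I>2$, and the logarithm is at least $2\log\cosh(\delta I)\ge2\delta I-2\log2\ge\delta I$.

(ii) Given $(\bm X_\cS,\bm\varepsilon)$, the columns of $\Pi\bm X_W$ span a uniformly random $d$-dimensional subspace of the range of $\Pi$. Hence $Z=R(U\cup W)/R(U)$ has the law $\mathrm{Beta}(a,d/2)$, where $a=(N-d)/2\ge(n-k)/2$. This law stochastically dominates $\mathrm{Beta}(a,d)$, so
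\[
\EE Z^{-(1-\delta)a}\le\frac{\Gamma(\delta a)\Gamma(a+d)}{\Gamma(a)\Gamma(\delta a+d)}=\prod_{i=0}^{d-1}\frac{a+i}{\delta a+i}\le\delta^{-d}.
\]
Markov's inequality for the event $Z\le e^{-2t}$ gives the claim.
\end{proof}

\paragraph{Swept Regions.}
Let $\nu=\mathcal N(0,\bm I_n)\otimes\mathrm{Unif}[0,1]$ be the law of a record. Suppose that a query with score $h$ returns the record $z'$ with tag $\xi'$. The region \emph{swept} by the query is the set of all possible records $z$, with tag $\xi$, such that $(h(z),\xi)>(h(z'),\xi')$ lexicographically. Two facts are immediate:
\begin{itemize}
\item[-] \emph{Insertion.} Adding records that lie outside the swept regions does not change the answers to a sequence of adaptive queries.
\item[-] \emph{Deletion.} Removing records that were not returned does not change the answers either.
\end{itemize}

\begin{lem}\label{lem:sweep}
Suppose that a fixed adaptive strategy makes $q<N$ screening queries on $N$ iid records of law $\nu$, holding every record it receives. Let $A$ be the union of the swept regions. Then $\PP(\nu(A)>q\tau)\le qe^{-\tau(N-q)}$ for all $\tau>0$.
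\end{lem}

\begin{proof}
Let $A_i$ be the region swept by the first $i$ queries. Fix the first $i$ answers and their positions in the sample. The only constraint that this puts on the other records is that each of them avoids $A_i$. Conditionally, they are therefore iid with law $\nu(\cdot\mid A_i^c)$.

If $\nu(A_i^c)\le\tau$, then $\nu(A_{i+1}\setminus A_i)\le\tau$. Otherwise, let $C$ be the top part of $A_i^c$ in the order of query $i+1$, chosen so that $\nu(C)=\tau$. Such a set exists because the tags have no atoms. If some remaining record lies in $C$, then $A_{i+1}\setminus A_i\subseteq C$. Thus $\nu(A_{i+1}\setminus A_i)>\tau$ has conditional probability at most $(1-\tau)^{N-i}$. A union bound over $i<q$ finishes the proof.
\end{proof}

\subsection{Proof of Part (a)}\label{app:upper}

\paragraph{Definition of Events \& High-Level Approach.}
Fix $\delta\in(0,1/4)$ with $(1-\delta)^2(1-4\delta)(1+\eta)\ge1+\eta/2$. Since $k=o(n)$, for large $p$ we have
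\begin{equation}\label{eq:slack}
(1-\delta)(1-4\delta)(n-k)\ge(1+\eta/2)\,\ns .
\end{equation}
List $\cS$ as $s_1,\dots,s_k$ in order of nonincreasing $|\beta_j|$, and put $\cS_\ell=\{s_1,\dots,s_\ell\}$. Let $\ell_0$ be the number of indices with $q_\ell\le1/k$. Since $q_\ell$ is increasing, these are $1,\dots,\ell_0$.

Call subproblem $v$ \emph{clean} if $C_{v,\ell}\cap\cS=\{s_\ell\}$ for all $\ell\le\ell_0$. If the irrelevant features were removed, a clean subproblem would select a chain
\[
\emptyset=U_0\subset U_1\subset\dots\subset U_k=\cS .
\]
Here $U_\ell=\cS_\ell$ for $\ell\le\ell_0$, and the later steps are greedy within $\cS$. Ties have probability zero, so the chain is a function of $(\bm X_\cS,\bm\varepsilon)$.

Put $K_d=J_k-J_{k-d}=\frac12\log(1+d/\sigma^2)$. Since $K_d\ge dJ_k/k$, we have $\ns K_d\ge dL\ge d\lambda$. We consider four events.
\begin{itemize}
\item $\ev{sample}$: no subproblem is clean.
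\item $\ev{signal}$: at least one of the following fails, where $\mu_{\min}$ and $\mu_{\max}$ are the extreme eigenvalues of $\bm X_\cS^\top\bm X_\cS$:
\begin{align}
g(s_\ell\mid\cS_{\ell-1})&\ge(1-\delta)I_\ell&&\text{for all }\ell\in[k],\label{eq:A1}\\
g(\cS\setminus U\mid U)&\ge(1-\delta)K_{k-|U|}&&\text{for all }U\subsetneq\cS,\label{eq:A2}\\
\mu_{\min}&\ge(1-\delta)\mu_{\max}.\label{eq:A3}
\end{align}
\item $\ev{screen}$: a clean subproblem exists, and for the first such $v$ there are $\ell\in[k]$ and $j\in C_{v,\ell}\setminus\cS$ with $g(j\mid U_{\ell-1})\ge(1-4\delta)I_\ell$.
\item $\ev{fit}$: there are $U\subsetneq\cS$ and $W\subseteq[p]\setminus\cS$ with $|W|=k-|U|$ and $g(W\mid U)\ge(1-\delta)K_{|W|}$.
\end{itemize}
We show that each has vanishing probability, and that the algorithm returns $\cS$ when none occurs.

\paragraph{Analysis of Event $\ev{sample}$.}
If $\ell_0=0$, every subproblem is clean. Otherwise, the subproblems are clean independently, each with probability
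\[
\prod_{\ell\le\ell_0}\alpha_\ell(1-\alpha_\ell)^{k-1}\ge\prod_{\ell\le\ell_0}\frac{q_\ell}{e}=\Big(\frac Le\Big)^{\ell_0}e^{\ns J_{\ell_0}-\ell_0L}\ge\frac{L}{eM}.
\]
The first inequality uses $\alpha_\ell\le1/k$, and the last uses \eqref{eq:nstar}. Hence $\PP(\ev{sample})\le e^{-L/e}\to0$.

\paragraph{Analysis of Event $\ev{signal}$.}
The ordering of $\cS$ and the bound $|\beta_{s_\ell}|\ge1$ give
\[
\frac{V(\cS_{\ell-1})}{V(\cS_\ell)}\ge1+\frac{\beta_{s_\ell}^2}{\sigma^2+(k-\ell)\beta_{s_\ell}^2}\ge e^{2I_\ell}.
\]
Similarly, $V(U)/V(\cS)\ge e^{2K_d}$ when $|U|=k-d$, and there are at most $k^d$ such sets $U$. By \eqref{eq:slack}, $n-k\ge\ns$. Lemma \ref{lem:gain}(i) thus shows that \eqref{eq:A1} or \eqref{eq:A2} fails with probability at most
\[
ke^{-\delta^2\lambda/8}+\sum_{d=1}^k\big(ke^{-\delta^2\lambda/8}\big)^d\to0 .
\]
All singular values of $\bm X_\cS$ lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ \citep{DS01}. Since $k=o(n)$, inequality \eqref{eq:A3} also holds with probability tending to one.

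We next show that, outside $\ev{signal}$,
\begin{equation}\label{eq:greedy}
\max_{j\in\cS\setminus U}g(j\mid U)\ge(1-4\delta)I_{|U|+1}\qquad\text{for all }U\subsetneq\cS .
\end{equation}
Let $d=k-|U|$. For $d=1$ this follows from \eqref{eq:A2}, because $K_1=I_k$. For $d\ge2$, let $\bm r$ be the residual of $\bm y$ on $\bm X_U$. Then
\[
\sum_{j\in\cS\setminus U}(\bm X_j^\top\bm r)^2=\|\bm X_\cS^\top\bm r\|^2\ge\mu_{\min}\big(R(U)-R(\cS)\big),
\]
while $R(U)-R(U\cup\{j\})\ge(\bm X_j^\top\bm r)^2/\mu_{\max}$ for $j\in\cS\setminus U$. By \eqref{eq:A2} and \eqref{eq:A3}, some $j\in\cS\setminus U$ therefore satisfies
\[
1-e^{-2g(j\mid U)}\ge\frac{1-\delta}{d}\left(1-\Big(\frac{\sigma^2}{\sigma^2+d}\Big)^{1-\delta}\right)\ge\frac{(1-\delta)^2}{\sigma^2+d}\ge(1-2\delta)x,
\]
where $x=1/(\sigma^2+d)\le1/2$. The second step uses the concavity of $t\mapsto t^{1-\delta}$. Since $2I_{|U|+1}=-\log(1-x)\ge x$, we obtain
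\[
2g(j\mid U)\ge-\log(1-x)-\frac{2\delta x}{1-x}\ge(1-4\delta)\,2I_{|U|+1},
\]
which proves \eqref{eq:greedy}.

\paragraph{Analysis of Event $\ev{screen}$.}
Condition on $(\bm X_\cS,\bm\varepsilon)$ and on all the sets $C_{v,\ell}\cap\cS$. This fixes the chain and the first clean subproblem. It does not change the joint law of the irrelevant columns and their sampling indicators. In both cases of \eqref{eq:rates}, $p\alpha_\ell\le kLe^{\ns I_\ell}$. By Lemma \ref{lem:gain}(ii), \eqref{eq:slack}, and \eqref{eq:convex},
\[
\PP(\ev{screen})\le\sum_{\ell=1}^k\frac{p\alpha_\ell}{\delta}\,e^{-(1+\eta/2)\ns I_\ell}\le\frac{k^2L}{\delta}\,e^{-\eta\lambda/2}\to0 .
\]

\paragraph{Analysis of Event $\ev{fit}$.}
There are at most $(kp)^d$ pairs $(U,W)$ with $|W|=d$. Lemma \ref{lem:gain}(ii), \eqref{eq:slack}, and $\ns K_d\ge dL$ give
\[
\PP(\ev{fit})\le\sum_{d=1}^k\Big(\frac{kp}{\delta}\Big)^de^{-(1+\eta/2)dL}=\sum_{d=1}^k\Big(\frac{k}{\delta p^{\eta/2}}\Big)^d\to0 .
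\]

\paragraph{Final Result.}
Suppose that none of the four events occurs. Step $\ell$ of the chain has gain at least $(1-4\delta)I_\ell$. This follows from \eqref{eq:A1} for $\ell\le\ell_0$, and from \eqref{eq:greedy} for $\ell>\ell_0$. In the first clean subproblem $v$, every irrelevant feature sampled at step $\ell$ has a smaller gain. By induction on $\ell$, subproblem $v$ follows the chain, and so $T_v=\cS$.

Any other set $T$ of size $k$ splits into $U=T\cap\cS$ and $W=T\setminus\cS$. By \eqref{eq:A2} and the absence of $\ev{fit}$, we have $g(W\mid U)<g(\cS\setminus U\mid U)$, that is, $R(T)>R(\cS)$. The algorithm therefore returns $\cS$. None of the bounds depends on $\bm\beta$. \qed

\subsection{Proof of Part (b)}

\paragraph{Definition of Events \& High-Level Approach.}
We condition on the random seed throughout. By \eqref{eq:lambda}, $Hm=p^{o(1)}$, so we may assume that $k+Hm\le p/2$.

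For $U\subseteq\cS$, let $D_U$ be the dataset made of the response $\bm y$, the records of all irrelevant features, and the records of the features in $U$. The response is the same for every $U$. The procedure can be run on each $D_U$, and we write $\cB(D_U)$ for its output. The actual dataset is $D_\cS$. We will show that, with probability tending to one, all $2^k$ runs have the same history.

We first define a critical size $\ell\in[k+1]$. If $\ns=kL/J_k$, put $\ell=k+1$. Otherwise, choose $\ell\in[k]$ with $\ns J_\ell=\ell L-\log M$. In both cases, the monotonicity of $J_u/u$ gives
\begin{equation}\label{eq:subcritical}
\ns J_u\le uL\qquad\text{for }1\le u\le\min(\ell,k).
\end{equation}

For $U\subseteq\cS$ with $|U|=u\ge1$, define
\[
\iota_U=nJ_u+\frac{\|\bm y\|^2}{2(k+\sigma^2)}-\frac{\|\bm y-\bm X_U\bm\beta_U\|^2}{2(k-u+\sigma^2)}.
\]
This is the logarithm of the ratio of the conditional density of $\bm y$ given $\bm X_U$ to the marginal density of $\bm y$. Let $\QQ_U$ be the law of $D_U$ under which $\bm y$ keeps its marginal law, while the $p-k+u$ records are iid with law $\nu$ and independent of $\bm y$. The true law of $D_U$ has density $e^{\iota_U}$ with respect to $\QQ_U$.

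We consider four events.
\begin{itemize}
\item $\ev{lik}$: some nonempty $U\subseteq\cS$ has $\iota_U>(1-\eta^2)\ns J_{|U|}$.
\item $\ev{small}$: some $U\subseteq\cS$ with $1\le|U|<\ell$ satisfies $U\subseteq\cB(D_U)$.
\item $\ev{large}$: for some $U\subseteq\cS$ with $|U|=\ell$, a single subproblem in a single round of the run on $D_U$ receives all features of $U$.
\item $\ev{sweep}$: the record of some relevant feature lies in $A$, the union of the regions swept by the winners in the run on $D_\emptyset$.
\end{itemize}

\paragraph{Analysis of Event $\ev{lik}$.}
We have $\iota_U-nJ_u=(\|G\|^2-\|G'\|^2)/2$, where $G,G'$ are as in \eqref{eq:mgf} with $N=n$ and $I=J_u$. For $\theta\in(0,1)$, identity \eqref{eq:mgf} and Bernoulli's inequality give
\[
\EE e^{\theta(\iota_U-nJ_u)}=(1-\theta^2\rho^2)^{-n/2}\le(1-\rho^2)^{-\theta^2n/2}=e^{\theta^2nJ_u}.
\]
Put $t=(1-\eta)\ns J_u$, so that $t\ge nJ_u$ and $t\ge u\lambda/2$. Taking $\theta=\eta/2$ yields $\PP(\iota_U>(1+\eta)t)\le e^{-\eta^2t/4}$. Hence
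\[
\PP(\ev{lik})\le\sum_{u=1}^k\big(ke^{-\eta^2\lambda/8}\big)^u\to0 .
\]
Let $\gamma=e^{-\eta^2\lambda}$. By hypothesis, $(kHmL)^C\gamma\to0$ for every constant $C$. Outside $\ev{lik}$, inequalities \eqref{eq:convex} and \eqref{eq:subcritical} and the choice of $\ell$ give
\begin{equation}\label{eq:density}
e^{\iota_U}\le(\gamma p)^{|U|}\quad\text{if }1\le|U|\le\ell,\qquad\qquad
e^{\iota_U}\le\frac{(\gamma p)^\ell}{M}\quad\text{if }|U|=\ell .
\end{equation}
We will use \eqref{eq:density} through the following bound, valid for $c>0$ and any event $\mathcal F$ determined by $D_U$:
\begin{equation}\label{eq:change}
\PP\big(\mathcal F\cap\{e^{\iota_U}\le c\}\big)\le c\,\QQ_U(\mathcal F).
\end{equation}

\paragraph{Analysis of Event $\ev{small}$.}
Under $\QQ_U$ the records are exchangeable, and the procedure does not use their positions. Hence $\cB(D_U)$ is a uniformly random set of $Hm$ out of the $p-k+u$ features. It contains $U$ with probability at most $(2Hm/p)^u$. By \eqref{eq:density} and \eqref{eq:change},
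\[
\PP(\ev{small}\setminus\ev{lik})\le\sum_{u=1}^{\ell-1}k^u(\gamma p)^u\Big(\frac{2Hm}{p}\Big)^u\le\sum_{u\ge1}(2kHm\gamma)^u\to0 .
\]

\paragraph{Analysis of Event $\ev{large}$.}
This event is empty if $\ell=k+1$. Otherwise, by the same exchangeability, a given subproblem in a given round receives all of $U$ with $\QQ_U$-probability at most $(2m/p)^\ell$. A union bound over sets, rounds, and subproblems gives
\[
\PP(\ev{large}\setminus\ev{lik})\le k^\ell\cdot\frac{(\gamma p)^\ell}{M}\cdot HM\Big(\frac{2m}{p}\Big)^\ell=H(2km\gamma)^\ell\to0 .
\]

\paragraph{Analysis of Event $\ev{sweep}$.}
Condition on $\bm y$, which is independent of the irrelevant records. For each $(v_1,\dots,v_H)\in[M]^H$, consider the run on $D_\emptyset$ in which $v_t$ is declared the winner of round $t$, regardless of the values. The queries of the declared winners form a fixed adaptive strategy of length $Hm$. The region $A$ is the region swept by one of these $M^H$ strategies.

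Apply Lemma \ref{lem:sweep} to each strategy with $\tau=2(H\log M+2L)/p$. Since $M\le p^k$, we have $\tau\le6HkL/p$. It follows that $\nu(A)\le6H^2mkL/p$, except with probability at most
\[
M^H\cdot Hm\,e^{-\tau p/2}=\frac{Hm}{p^2}\le\frac1p .
\]
Under $\QQ_{\{j\}}$, the record $z_j$ has law $\nu$ and is independent of $A$. By \eqref{eq:density} and \eqref{eq:change} with $U=\{j\}$, and a union bound over $j\in\cS$,
\[
\PP(\ev{sweep}\setminus\ev{lik})\le\frac1p+k\cdot\gamma p\cdot\frac{6H^2mkL}{p}\to0 .
\]

\paragraph{Final Result.}
Suppose that none of $\ev{small}$, $\ev{large}$, and $\ev{sweep}$ occurs. We prove by induction on $t$ that the runs on all the datasets $D_U$, $U\subseteq\cS$, have the same history after $t$ rounds. This is clear for $t=0$. Assume that it holds after $t-1$ rounds. Then each subproblem follows the same rules in round $t$ of every run.

Define the \emph{rank} of subproblem $v$ as the pair $(\text{value of }v,\,-v)$, ordered lexicographically. Let $v_0$ be the winner of round $t$ on $D_\emptyset$, and let $\kappa_0$ be its rank. Since $\ev{sweep}$ does not occur, the insertion property shows that $v_0$ receives the same records and has rank $\kappa_0$ on every $D_U$. It remains to show that no subproblem has a rank above $\kappa_0$ on any $D_U$.

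Suppose otherwise, and take an inclusion-minimal $U$ for which this happens. Then $U\ne\emptyset$. Let $v$ be the winner of round $t$ on $D_U$, and let $U'\subseteq U$ be the set of relevant features it receives. By the deletion property, $v$ has the same rank on $D_{U'}$ as on $D_U$. Minimality forces $U'=U$. There are two cases.
\begin{itemize}
\item[-] If $|U|<\ell$, then $U\subseteq\cB(D_U)$ because $v$ wins. Thus $\ev{small}$ occurs.
\item[-] If $|U|\ge\ell$, let $U''$ consist of the first $\ell$ relevant features that $v$ receives. By the deletion property, on $D_{U''}$ subproblem $v$ receives the same answers up to and including the last of these features. Thus $\ev{large}$ occurs.
\end{itemize}
Both cases are excluded, which completes the induction. With probability tending to one, we therefore have $\cB(D_\cS)=\cB(D_\emptyset)$, and the latter set contains no relevant feature. None of the bounds depends on the procedure, the seed, or $\bm\beta$. \qed

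\section{Proofs of Corollary \ref{cor:exponent} and Proposition \ref{prop:mitm}}\label{app:cons}

\begin{proof}[Proof of Corollary \ref{cor:exponent}]
Put $V=k+\sigma^2$. Fix $r'\in(r_0,1)$ and let $M=\lceil p^{V\psi(r')}\rceil$. Since $s\log(1+1/s)\le1$, we have $r_0\ge s/(1+s)$. Hence $\psi(r')<1-r'<1/(1+s)$, and $M\le p^k$ for large $p$.

With $x=\ell/V$, the $\ell$-th term of \eqref{eq:nstar} is at most
\[
2VL\cdot\frac{x-\psi(r')}{-\log(1-x)} .
\]
The function $x+r'\log(1-x)$ has maximum $\psi(r')$, attained at $x=1-r'$. So each of these terms is at most $2r'VL$. The index $\ell=\lfloor(1-r')V\rfloor$ lies in $[k]$ for large $p$, and its term is $(2r'+o(1))VL$. Also, $kL/J_k=(2r_0+o(1))VL$. Therefore
\[
\ns(M)=(2r'+o(1))VL\qquad\text{and}\qquad\lambda=(r'+o(1))L,
\]
and Assumption \ref{asmn:growth} holds.

The function $\psi$ is continuous and strictly decreasing on $(0,1)$. For (a), choose $r'<r$ with $\psi(r')=\psi(r)+\zeta$, and apply Theorem \ref{theo:main}(a). For (b), choose $r'>r$ with $\psi(r')=\psi(r)-\zeta$, and apply Theorem \ref{theo:main}(b). A procedure with fewer subproblems is covered by padding it with duplicates.
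\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mitm}]
We use the following result of \citet{AI06}. Fix $c>1$. Given $N$ points of $\mathbb R^n$ and a radius $\varrho$, one can build a randomized data structure in time $N^{1+1/c^2+o(1)}\mathrm{poly}(n)$ that answers a query in time $N^{1/c^2+o(1)}\mathrm{poly}(n)$. If some point lies within distance $\varrho$ of the query, it returns a point within distance $c\varrho$ with constant probability. Using $\lceil L\rceil$ independent copies raises this probability to $1-o(1)$.

\emph{Listing the halves.} Fix $r'\in(0,r)$, and put $n'=2r'kL$ and $h=\lceil k/2\rceil$. Run the first $h$ steps of
\[
M'=\lceil p^he^{-n'J_h}\rceil=p^{(1/2-r'\log2+o(1))k}
\]
subproblems of Algorithm \ref{alg:main}, with $n'$ in place of $\ns$ in \eqref{eq:rates}. Since $n'I_h=(2r'+o(1))L$ and $r'<1/2$, we have $q_\ell\le1/k$ for all $\ell\le h$. Moreover, for some fixed $\eta>0$ and large $p$,
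\[
n\ge(1+\eta)n',\quad k=o(n'),\quad \log(kL)=o(n'J_1),\quad n'J_h\ge hL-\log M',\quad n'J_k\ge kL .
\]
These are the only properties of $\ns$ used in Appendix \ref{app:upper}, if we stop at step $\ell_0=h$. With probability tending to one, some subproblem therefore selects $s_1,\dots,s_h$ in order, and $\cS$ is the unique minimizer of $R$ among sets of size $k$.

All magnitudes are equal, so this applies to any fixed ordering of $\cS$, and also to its reverse. Store the first $\lceil k/2\rceil$ and the first $\lfloor k/2\rfloor$ features of each subproblem, with every sign pattern. We obtain a list of $N\le2^{k+1}M'$ vectors, two of which sum to $\bm\beta$ with probability tending to one.

\emph{Matching the halves.} Build the data structure on the points $\bm X\bm b$, for $\bm b$ in the list, with $\varrho=2\sigma\sqrt n$. Query it at each point $\bm y-\bm X\bm b$. Since $\PP(\|\bm\varepsilon\|\le\varrho)\to1$, with probability tending to one we find an integer vector $\bm w=\bm b+\bm b'$ with
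\[
\|\bm w\|_1\le k+1\qquad\text{and}\qquad\|\bm y-\bm X\bm w\|\le c\varrho .
\]

\emph{Correcting the match.} Fix $\delta>0$. There are at most $(2p+1)^{k+1}$ integer vectors of $\ell_1$ norm at most $k+1$. For each fixed $\bm w$, the residual $\bm y-\bm X\bm w$ has law $\mathcal N(0,(\sigma^2+\|\bm\beta-\bm w\|^2)\bm I_n)$. Also, $\PP(\chi_n^2\le tn)\le(et)^{n/2}$. The probability that one of these vectors has both $\|\bm\beta-\bm w\|^2>\delta k$ and $\|\bm y-\bm X\bm w\|\le c\varrho$ is thus at most
\[
(2p+1)^{k+1}\Big(\frac{4ec^2\sigma^2}{\delta k}\Big)^{n/2}.
\]
This tends to zero, because $\sigma^2=o(k)$ and $n=\Theta(kL)$. By integrality, the vector we found satisfies $\|\bm\beta-\bm w\|_1\le\|\bm\beta-\bm w\|^2\le\delta k$.

Enumerate the at most $(2p+1)^{\delta k}$ integer vectors within $\ell_1$ distance $\delta k$ of $\bm w$. Among their supports of size $k$, return the one with the smallest $R$. This is $\cS$. The total cost is
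\[
\big(N^{1+1/c^2+o(1)}+(2p+1)^{\delta k}\big)\,\mathrm{poly}(p),
\]
and $\mathrm{poly}(p)=p^{o(k)}$. Taking $r'$ close to $r$, $c$ large, and $\delta$ small gives the stated bound.
\end{proof}

\end{document}
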